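# Estimating the Bayes Risk of Kernel Logistic Models with Fewer Samples than Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The best achievable risk of a prediction problem can sometimes be estimated from a sample too small to learn a predictor that attains it. Kong and Valiant showed this for logistic models with Gaussian covariates, and left other losses and covariate distributions open. We resolve the distribution-free version of this question, up to logarithmic factors, when the log-odds have norm at most $R$ in a Reproducing Kernel Hilbert Space (RKHS) with a bounded kernel. For the logarithmic loss, the Brier loss and other losses with a smooth Bayes risk, learning to accuracy $\epsilon$ takes $\Theta(R^2/\epsilon^2)$ samples. We show that $O(R^2\log^3(eR)/\epsilon+1/\epsilon^2)$ samples suffice to estimate the Bayes risk, and that this is optimal up to a factor $\log^4(eR)$. The estimator makes one pass over the data and does not need to know $R$. We assume no eigenvalue decay, and class probabilities may be exponentially close to zero or one. For the zero-one loss, in contrast, estimation is as hard as learning up to logarithmic factors.

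## 1 Introduction

The Bayes risk measures how well a set of features can predict a label, and so tells us whether more data are worth collecting. Under the logarithmic loss it is the conditional entropy of the label, which determines the mutual information and the Jensen–Shannon divergence between two classes. In high dimension, we would like an estimator of it to meet two requirements.

1. *Freedom from the design:* it should work for every distribution of bounded features, in any dimension.
2. *Economy:* it should need fewer samples than learning a near-optimal predictor.

Training a model and reporting its held-out loss meets only the first requirement. The moment methods of Kong and Valiant [15] meet only the second, since their classification results rely on Gaussian covariates. They name more general losses and settings as a direction for future work, and expect strong results for classification to require stringent assumptions on the data and the labels.

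In this paper, we keep their logistic model for the labels and determine when both requirements can be met. Let the features have norm at most one and the parameter have norm at most $R\ge1$. The worst-case sample sizes for accuracy $\epsilon$ are as follows, up to logarithmic factors.

| Loss | Learning a predictor | Estimating the Bayes risk |
|---|---|---|
| Logarithmic, Brier | $R^2/\epsilon^2$ | $R^2/\epsilon+1/\epsilon^2$ |
| Zero-one | $R^2/\epsilon^4$ | $R^2/\epsilon^4$ |

The upper right entry is our main result. To our knowledge, the best previous dimension-free error bound was $R/\sqrt n$. We obtain $R^2\log^3(eR)/n+1/\sqrt n$, so the complexity of the model disappears from the leading term.

The argument has three parts. First, we construct a pilot predictor whose error has a weighted *fourth* moment of order $R^2/n$, up to logarithms. We then estimate and remove the quadratic and cubic terms of its excess risk, using two independent runs of stochastic gradient descent with large steps. Finally, we prove the lower bounds in the table.

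## 2 Related Works

Dicker [7] and Verzelen and Gassiat [23] estimated the noise level of a high-dimensional linear model with Gaussian covariates. Kong and Valiant [15] treated unknown covariance and also estimated the classification error of a Gaussian logistic model. At fixed accuracy, their sample sizes are polynomially smaller than the dimension. Our saving is of a different kind: it holds for every design and grows as $\epsilon$ decreases.

For arbitrary designs, uniform convergence [2] gives error $O(R/\sqrt n)$. Improper logistic regression has excess risk $\tilde O(d/n)$ in dimension $d$ [9], which does not help for kernels. Fast rates obtained from the curvature of the logistic loss typically cost a factor exponential in $R$; see [11].

Nguyen et al. [20] estimated divergences by optimizing over a class of density ratios, and Holzmann and Meister [12] used a first-order correction of a local polynomial estimator. Both reach the root-$n$ rate for sufficiently smooth ratios. In that regime, the excess risk of the fitted ratio is already below $n^{-1/2}$.

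Higher-order corrections can beat the excess risk of the pilot. Quadratic and cubic expansions of smooth functionals appear in [3, 14], and Robins et al. [22] developed a general theory. Multiplying two independently trained, undersmoothed estimates is the double cross-fitting of Newey and Robins [19]; see also [18]. We use both ideas. The rates in these works rest on series or local smoothers and on conditions on the design that are unavailable here.

We borrow several other tools. Weighting examples by the residual of a pilot is the local case-control sampling of Fithian and Hastie [8]. Bach and Moulines [1] ran averaged stochastic gradient descent [21] on a local quadratic model of the logistic loss. Our rule for updating the pilot is a version of Lepski's pointwise method [16]. The lower bounds use moment matching [17, 5, 24] and are close to those for discrete divergences [4, 10, 13]. The new ingredients are the windowed update of Section 5 and the resulting fourth-moment guarantee.

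## 3 Preliminaries

**Kernel Logistic Model:** Let $K$ be a measurable kernel with $K(x,x)\le1$ and separable RKHS $\mathcal H$. We identify a point with its feature $K(\cdot,x)$, so that $X\in\mathcal H$ and $\|X\|\le1$. We observe $n\ge4$ independent copies of $(X,Y)$, where $Y\in\{0,1\}$ and
$$\eta(X)=\Pr(Y=1\mid X)=\sigma(f(X)),\qquad \sigma(z)=\frac1{1+e^{-z}}.$$
We write $S=2Y-1$. The class $\mathcal P_R$ consists of all such distributions with $f=\langle w,\cdot\rangle$ and $\|w\|\le R$. In lower bounds, $X$ ranges over the unit ball of $\ell^2$.

**Admissible Risks:** We estimate $\Phi=E\,\phi(\eta(X))$. Call $\phi:(0,1)\to[-1,1]$ *admissible* if it is four times continuously differentiable and
$$|\phi^{(k)}(q)|\le2\,[q(1-q)]^{1-k},\qquad k=2,3,4.$$
The binary entropy is admissible and gives the Bayes logarithmic loss. So is $q(1-q)$, which gives the Bayes Brier loss. For admissible $\phi$, the function $\phi'\circ\sigma$ is 2-Lipschitz. The mean value theorem bounds it at some point of $[-2,2]$, so $|\phi'(\sigma(z))|\le C(1+|z|)$.

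**Pilot Predictors:** For a function $p:\mathcal H\to\mathbb R$, define the following functions of $x$:
$$q=\sigma(p),\quad v=q(1-q),\quad g=f-p,\quad t=\tanh(g/2),\quad \nu=\eta(1-q)+q(1-\eta).$$
Since $\eta(1-q)=e^g\,q(1-\eta)$, we have the identities behind [8]:
$$E\big[|Y-q|\,\big|\,X\big]=\nu,\qquad E\big[|Y-q|\,S\,\big|\,X\big]=\eta-q=\nu t.\tag{1}$$
Let $J(z)=(\sigma(z)-\eta)(z-f)\ge0$. We use the elementary facts
$$|t|\asymp\min(|g|,1),\qquad |g-2t|\le|g|^3,\qquad J(p)=\nu tg\asymp\nu\min(g^2,|g|),\tag{2}$$
$$\max\{v,\eta(1-\eta)\}\le\nu\le2e^{|g|}v,\qquad \sigma'(z+y)\le e^{|y|}\sigma'(z).\tag{3}$$
We write $\langle h,h'\rangle_\nu=E_X[\nu hh']$, where $E_X$ integrates over a fresh covariate. A vector $a\in\mathcal H$ also denotes the function $\langle a,\cdot\rangle$.

**Constants:** The algorithm uses a sufficiently small absolute constant $\theta\le1/40$. The constants in $C$, $c$, $\asymp$ and $O(\cdot)$ within proofs do not depend on $\theta$. Those in $\lesssim$ may depend on $\theta$ and on nothing else.

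## 4 Problem Formulation and Contribution

**Estimation of the Bayes Risk:** Our upper bound allows $f$ to lie outside $\mathcal H$. Fix any $w^*\in\mathcal H$ and put
$$R=\max(1,\|w^*\|),\qquad b=\langle w^*,\cdot\rangle-f,\qquad \Delta=Eb^2,\qquad \rho=\Delta+\frac{R^2\log^3n}{n}.$$
We assume $\Delta<\infty$, and aim for error $\lesssim\rho+n^{-1/2}$. The algorithm uses none of these quantities.

**Sources of Error:** The held-out loss of a pilot is an average of $\phi(q)+\phi'(q)(Y-q)$. To expand its bias, define
$$A_2=v\phi''(q),\qquad A_3=(1-2q)\,v\phi''(q)+\tfrac23v^2\phi'''(q).$$
These are known functions of $x$, bounded by 4 in absolute value.

**Lemma 1.** *For admissible $\phi$, at every $x$,*
$$\phi(\eta)=\underbrace{\phi(q)+\phi'(q)(\eta-q)}_{\text{risk of the pilot}}+\underbrace{\nu\,(A_2t^2+A_3t^3)}_{\text{correction}}+\underbrace{O\big(\nu\min(g^4,|g|)\big)}_{\text{remainder}}.$$

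*Proof.* Let $\delta=\eta-q$ and $Q=\phi(\eta)-\phi(q)-\phi'(q)\delta$. Since $\phi'\circ\sigma$ is 2-Lipschitz, $|Q|\le2|\delta g|\le2\nu|g|$. This settles the case $|g|>1$.

For $|g|\le1$, Taylor's theorem and (3) give
$$Q=\tfrac12\phi''(q)\delta^2+\tfrac16\phi'''(q)\delta^3+O(\nu g^4).$$
From $\delta=\nu t$ and $\nu=2v+(1-2q)\delta$ we get $\delta=2vt/(1-(1-2q)t)$, where $|t|\le1/2$. Hence
$$\delta^2=2\nu vt^2\big(1+(1-2q)t+O(t^2)\big),\qquad \delta^3=4\nu v^2t^3\big(1+O(|t|)\big).$$
Substituting these proves the claim. ∎

**Overview of Contributions:** The remainder is governed by
$$\mathcal E(p)=E_X\big[\nu\min(g^4,|g|)\big].$$
An optimal bound on the excess risk does not make this small enough, because it allows $|g|\approx1$ on a set of probability $R/\sqrt n$. We construct a pilot in Section 5 and show that $E\,\mathcal E(p)\lesssim\rho$ in Section 6. Section 7 estimates the correction and proves the main result, Theorem 2. Section 8 gives the lower bounds.

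## 5 Constructing the Pilot

The basic routine takes a pilot $p$, a window $W\le\theta$ and $m\le n$ fresh examples.

**Run$(p,W,m)$.** Set $\gamma=\theta W$, $\alpha=\theta\gamma^2/\log n$ and $w_1=0$. For $i=1,\dots,m$, draw $B_i\sim\mathrm{Bernoulli}(|Y_i-q(X_i)|)$, let $z_i=\langle w_i,X_i\rangle$, and set $w_{i+1}=w_i-\alpha G_iX_i$, where
$$G_i=\begin{cases}B_i\big(\tfrac12(z_i-p(X_i))-S_i\big)&\text{if }|z_i-p(X_i)|\le W,\\[2pt] \sigma(z_i)-Y_i+\gamma B_i\operatorname{sgn}(z_i-p(X_i))&\text{otherwise.}\end{cases}$$

Inside the window the update is linear, so noise in the iterate does not create bias. Outside, it is the logistic gradient step with a weak pull toward the pilot.

**Pilot.** Let $M=\lceil\frac12\log_8n\rceil$, $W_j=\theta\,8^{j-M}$ and $p_0=0$. For $j=0,\dots,M-1$, call Run$(p_j,W_j,\lfloor n/(4M)\rfloor)$, pick $w$ uniformly from $w_1,\dots,w_m$, and define
$$p_{j+1}(x)=\begin{cases}p_j(x)&\text{if }|\langle w,x\rangle-p_j(x)|\le W_j,\\ \langle w,x\rangle&\text{otherwise.}\end{cases}$$
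Since $|G_i|\le2$ and $\alpha\le1/2$, all iterates have norm at most $n$. All pilots are therefore bounded by $n$ on the unit ball.

To analyze a run, we fix its pilot and split $w_i=u_i+a_i$. The *noise process* $a_i$ is defined by $a_1=0$ and
$$a_{i+1}=a_i-\alpha N_iX_i,\qquad N_i=B_i\big(\tfrac12\langle a_i,X_i\rangle-S_i+t(X_i)\big).\tag{4}$$
It is used only in the analysis, and follows this linear recursion whether or not $z_i$ is in the window. Put $\bar a=\frac1m\sum_{i\le m}a_i$.

**Lemma 2.** *(a) For $i\le m+1$ we have $\|a_i\|\le n$. For fixed $x\in\mathcal H$ we have $E\langle a_i,x\rangle^2\le2\alpha\|x\|^2$. If $\|x\|\le1$, then $\Pr(|\langle a_i,x\rangle|>\gamma)\le2n^{-10}$.*

*(b) For every fixed function $h$, $E\langle\bar a,h\rangle_\nu^2\le C\|h\|_\nu^2/m$.*

*Proof.* (a) Let $P_i=I-\frac\alpha2B_iX_i\otimes X_i$ and $\xi_i=S_i-t(X_i)$. Then $a_{i+1}=P_ia_i+\alpha B_i\xi_iX_i$. Each $P_i$ is a contraction, which gives the norm bound. Put $x_l=P_{l+1}\cdots P_ix$, with $x_i=x$. Then
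$$\langle a_{i+1},x\rangle=\sum_{l\le i}\alpha B_l\langle X_l,x_l\rangle\,\xi_l,\qquad \|x_l\|^2-\|x_{l-1}\|^2\ge\tfrac\alpha2B_l\langle X_l,x_l\rangle^2.$$
By telescoping, the squared coefficients of the $\xi_l$ sum to at most $2\alpha\|x\|^2$.

Condition on all pairs $(X_l,B_l)$, which fixes these coefficients. The $\xi_l$ with $B_l=1$ are independent, have mean zero by (1), and lie in intervals of length 2. This gives the second moment. Hoeffding's inequality gives the tail bound $2\exp(-\gamma^2/(4\alpha))\le2n^{-10}$.

(b) Let $\Sigma=E[\nu X\otimes X]$, $\mu=E[\nu hX]$, $\lambda=1/(\alpha m)$ and $\omega=(\Sigma+\lambda)^{-1}\mu$. Cauchy–Schwarz gives $\langle\omega,\mu\rangle\le\|h\|_\nu\langle\omega,\Sigma\omega\rangle^{1/2}$, so
$$\langle\omega,\Sigma\omega\rangle+\lambda\|\omega\|^2\le\|h\|_\nu^2.$$
The variables $L_i=N_i\langle\omega,X_i\rangle-\frac12\langle\Sigma\omega,a_i\rangle$ are martingale differences. By (a) and the independence of $a_i$ from $(X_i,B_i)$, we have $EL_i^2\le C\langle\omega,\Sigma\omega\rangle$. Summing (4) yields
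$$\langle\bar a,h\rangle_\nu=\langle\bar a,(\Sigma+\lambda)\omega\rangle=\lambda\langle\omega,\bar a\rangle-2\lambda\langle\omega,a_{m+1}\rangle-\frac2m\sum_iL_i.$$
By (a), the first two terms have second moment at most $C\lambda^2\alpha\|\omega\|^2=C\lambda\|\omega\|^2/m$. The last has second moment at most $C\langle\omega,\Sigma\omega\rangle/m$. ∎

The norm of the noise can be far larger than $R$. Lemma 2 shows that the noise is nevertheless small at each point, and that its average is nearly orthogonal to any fixed function.

## 6 Bounding the Error of the Pilot

The remaining part of the iterate satisfies $u_{i+1}=u_i-\alpha D_iX_i$, with $D_i=G_i-N_i$. Fix a step, its past and a covariate $x$. Write
$$z=\langle w_i,x\rangle,\qquad a=\langle a_i,x\rangle,\qquad r=\langle u_i,x\rangle-f(x),$$
so that $z-p=r+g+a$. Let $E_x$ average over the label and the coin at $x$, and let $\bar D=E_xD_i$. Define the *gain* and the *cost* by
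$$\Gamma=\begin{cases}\nu r^2&\text{if }|z-p|\le W,\ |g|\le4W,\\ J(p)&\text{if }|z-p|\le W,\ |g|>4W,\\ J(z)+\gamma\nu(|r|+W)&\text{if }|z-p|>W,\end{cases}$$
$$\Lambda=\nu g^6\,\mathbf 1\{|g|\le4W\}+\theta J(p)\,\mathbf 1\{|g|>W/2\}.$$

**Lemma 3.** *If $|a|\le\gamma$, then*
$$\bar Dr\ge\Gamma/10-C\Lambda,\qquad \bar D^2+\gamma^2E_xD_i^2\le C(\Gamma+\Lambda).$$

*Proof Sketch.* Inside the window, the label noise $S-t$ cancels in $D_i$. Outside, the weak pull dominates the term $a/2$ left by the noise process, and it points the wrong way only if the pilot is wrong. The full proof is in Appendix A.

We track the small and the large errors of a pilot separately:
$$F=E_X\big[\nu g^4\,\mathbf 1\{|g|\le W/2\}\big],\qquad T=E_X\big[J(p)\,\mathbf 1\{|g|>W/2\}\big].$$

**Lemma 4.** *Let $|p|\le n$, and let $\Gamma_i$ be the gain at step $i$ of Run$(p,W,m)$, evaluated at a fresh covariate. Then*
$$\frac1m\sum_{i=1}^mE\,\Gamma_i\le C\Big(\frac{R^2}{\alpha m}+\frac\Delta\theta+W^2F+\theta T\Big).$$

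*Proof.* The covariate $X_i$ is independent of the past, so it can serve as the fresh one. Since $\langle u_i-w^*,X_i\rangle=r-b$,
$$\|u_{i+1}-w^*\|^2\le\|u_i-w^*\|^2-2\alpha D_i(r-b)+\alpha^2D_i^2.$$
Taking expectations and telescoping from $u_1=0$ gives
$$\frac1m\sum_iE\Big[\bar D(r-b)-\frac\alpha2E_xD_i^2\Big]\le\frac{R^2}{2\alpha m}.\tag{5}$$

Suppose $|a|\le\gamma$. We have $\bar Db\le\theta\bar D^2+b^2/\theta$ and $\alpha\le\theta\gamma^2$. For small $\theta$, Lemma 3 then shows that the bracket in (5) is at least $\Gamma/20-C\Lambda-b^2/\theta$.

Given $X_i$, the event $|a|>\gamma$ has probability at most $2n^{-10}$. Both $\Gamma$ and the absolute value of the bracket are always at most $Cn^2(1+f^2+b^2)$. As $|f|\le R+|b|$, this event contributes at most $Cn^{-8}(R^2+\Delta)$, which the stated bound absorbs.

Finally, (2) gives $E_X\Lambda\le W^2F+(CW^4+\theta)T$, and $W^4\le\theta$. ∎

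The usual analysis of stochastic gradient descent has an additive term of order $\alpha$, which leads to the rate $R/\sqrt n$. Lemma 4 has no such term, so it remains useful for large steps.

**Theorem 1.** *Let $F_j$ and $T_j$ be the expectations of $F$ and $T$ for the pair $(p_j,W_j)$. Then $F_M+T_M\lesssim\rho$, and hence $E\,\mathcal E(p_M)\lesssim\rho$.*

*Proof.* Let $\bar\Gamma_j$ be the expected gain of the iterate chosen in round $j$. Let $\alpha_j$ be the step size of that round, and put $\beta_j=R^2/(\alpha_jm)+\Delta/\theta$. The threshold for $p_{j+1}$ is $W_{j+1}/2=4W_j$.

If $|f-p_{j+1}|>4W_j$, we are in the second or third case of the definition of $\Gamma$. In both, $J(p_{j+1})\le\Gamma$. Thus $T_{j+1}\le\bar\Gamma_j$.

Now consider points with $|f-p_{j+1}|\le4W_j$. By (2), those where the pilot is unchanged contribute at most $F_j+CW_j^2T_j$ to $F_{j+1}$. Where it is replaced by $z$, the integrand is at most $CW_j^2J(z)\le CW_j^2\Gamma$. Together with Lemma 4, this gives an absolute constant $C_0$ such that
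$$T_{j+1}\le\bar\Gamma_j\le C_0(\beta_j+W_j^2F_j+\theta T_j),\qquad F_{j+1}\le F_j+C_0W_j^2(T_j+\bar\Gamma_j).$$
Put $V_j=F_j+2C_0W_j^2T_j$ and $C_1=129C_0^2$. If $\theta\le C_0/C_1$, then
$$V_{j+1}\le(1+C_1W_j^4)V_j+C_1W_j^2\beta_j.$$
The windows grow geometrically up to $\theta$, so $\prod_j(1+C_1W_j^4)\le C$. Since $W_j^2/\alpha_j=\theta^{-3}\log n$ and $m\ge n/(8M)$,
$$\sum_{j<M}W_j^2\beta_j\lesssim\frac{M^2R^2\log n}n+\Delta\lesssim\rho.$$
Also $W_0\le n^{-1/2}$ gives $V_0\lesssim n^{-2}+E|f|/n\lesssim\rho$. Hence $V_M\lesssim\rho$, and the first claim follows from $W_M=\theta$. The second follows from (2). ∎

## 7 Assembling the Estimator

From now on $p=p_M$. Call Run$(p,\theta,\lfloor n/4\rfloor)$ twice, on separate fresh batches. Let $\bar w_k$ and $\bar a_k$ be the averages of the first $m$ iterates and noise vectors of run $k\in\{1,2\}$. Define
$$\hat t_k(x)=\operatorname{clip}_{[-1,1]}\Big(\tfrac12\big(\langle\bar w_k,x\rangle-p(x)\big)\Big).$$

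**Lemma 5.** *We have $\hat t_k=t+\frac12\bar a_k+\zeta_k$, where $E\|\zeta_k\|_\nu^2\lesssim\rho$.*

*Proof.* Drop the index $k$ and fix $x$. With probability at least $1-2n^{-9}$, we have $|\langle a_i,x\rangle|\le\gamma$ for all $i\le m$. The complement is negligible because $|\zeta|\le Cn$, so we work on this event.

Let $\bar r$ be the average of the values $r_i$ of $r$ over the run. Then $\hat t$ is the clipped value of $(\bar r+g+\bar a)/2$. If $|g|\le1$, then $(g+\bar a)/2\in[-1,1]$, so $|\zeta|\le\min(|\bar r|,2)+|g|^3$. If $|g|>1$, then $|\zeta|\le3$.

The function $\chi(r)=\sqrt{1+r^2}-1\asymp\min(r^2,|r|)$ is convex. Therefore, in both cases,
$$\zeta^2\lesssim\frac1m\sum_i\chi(r_i)+\min(g^4,|g|).$$
Here $W=\theta$ and $\gamma=\theta^2$, so $\nu\chi(r_i)\lesssim\Gamma_i$. This is immediate in the first and third cases of $\Gamma$. In the second, $|r_i|\le2|g|$ and $\nu|g|\lesssim J(p)$. Lemma 4 and Theorem 1 complete the proof. ∎

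Each $\hat t_k$ may be a poor estimate of $t$. Up to a remainder of squared norm $\rho$, however, its error is the noise controlled by Lemma 2. We exploit this by multiplying the two estimates. Let
$$U=\phi(q)+\phi'(q)(Y-q)+A_2\big[(Y-q)(\hat t_1+\hat t_2)-|Y-q|\,\hat t_1\hat t_2\big]+A_3(Y-q)\,\hat t_1\hat t_2.$$
The estimator $\hat\Phi$ is the average of $U$ over a last batch of $\lfloor n/4\rfloor$ examples, clipped to $[-1,1]$.

**Theorem 2.** *For every admissible $\phi$ and every distribution with $\|X\|\le1$ and real-valued log-odds $f$,*
$$E|\hat\Phi-\Phi|\lesssim\inf_{w\in\mathcal H}\Big\{E\big(f(X)-\langle w,X\rangle\big)^2+\frac{\|w\|^2\log^3n}n\Big\}+\frac1{\sqrt n}.$$
*In particular, for all $R\ge1$ simultaneously,*
$$\sup_{\mathcal P_R}E|\hat\Phi-\Phi|\lesssim\frac{R^2\log^3(eR)}n+\frac1{\sqrt n}.$$

*Proof.* Since $n^{-1}\log^3n\lesssim n^{-1/2}$, the first claim follows from the bound $\rho+n^{-1/2}$ for each $w^*$. We may assume $\rho\le1$, and we may then ignore the final clipping. Let $\bar U$ be the mean of $U$ given the pilot and both runs.

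*Sampling error.* Split off the term $U'=\phi'(q)(Y-q)\mathbf 1\{|g|>1+|p|/2\}$. Its conditional absolute mean is at most
$$C\,E_X\big[\nu(1+|p|)\mathbf 1\{|g|>1+|p|/2\}\big]\le C\mathcal E(p).$$
Where $|g|\le1+|p|/2$, (3) gives $\nu\le Ce^{-|p|/2}$, so $\nu(1+|p|)^2\le C$. All other terms of $U$ are bounded, and hence $E(U-U')^2\le C$. The batch average therefore differs from $\bar U$ by $\lesssim n^{-1/2}+\rho$ in expected absolute value.

*Error of the conditional mean.* Let $\tau_k=\hat t_k-t$. Then
$$t(\hat t_1+\hat t_2)-\hat t_1\hat t_2=t^2-\tau_1\tau_2,\qquad t\,\hat t_1\hat t_2=t^3+t^2(\tau_1+\tau_2)+t\tau_1\tau_2.$$
By (1) and Lemma 1,
$$\bar U-\Phi=E_X\Big[\nu\big((A_3t-A_2)\tau_1\tau_2+A_3t^2(\tau_1+\tau_2)\big)\Big]+O(\mathcal E(p)).$$
Substitute $\tau_k=\frac12\bar a_k+\zeta_k$ and $\tau_1\tau_2=\frac12\bar a_1\tau_2+\frac12\bar a_2\zeta_1+\zeta_1\zeta_2$. Since $\|t^2\|_\nu^2\le C\mathcal E(p)$, we obtain
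$$\bar U-\Phi=\langle\bar a_1,h_1\rangle_\nu+\langle\bar a_2,h_2\rangle_\nu+O\big(\|\zeta_1\|_\nu^2+\|\zeta_2\|_\nu^2+\mathcal E(p)\big),$$
where
$$2h_1=(A_3t-A_2)\tau_2+A_3t^2,\qquad 2h_2=(A_3t-A_2)\zeta_1+A_3t^2.$$
Given $p$, the function $h_k$ is independent of run $k$. Moreover, $E\|h_k\|_\nu^2\lesssim1$. By Lemma 2(b), each inner product has expected absolute value $\lesssim n^{-1/2}$. Lemma 5 and Theorem 1 bound the remaining terms by $\rho$.

For the second claim, if $n\le(eR)^8$ then $\log n\le8\log(eR)$. Otherwise $R^2\le n^{1/4}$, and $R^2n^{-1}\log^3n\lesssim n^{-1/2}$. ∎

The estimator reads each example once and stores $O(\log n)$ vectors. It takes $O(nd\log n)$ operations in $\mathbb R^d$, or $O(n^2)$ kernel evaluations.

Theorem 2 also applies to two distributions $P$ and $Q$. Let $Y$ be a fair coin that selects one of them. Then $f=\log(dP/dQ)$, and their Jensen–Shannon divergence is $\log2-\Phi$ for the binary entropy. If $\|f\|_{\mathcal H}\le R$, this divergence is estimated at the rate above, although the density ratio may be as large as $e^R$.

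## 8 Lower Bounds

**Theorem 3.** *Let $\phi$ be admissible with $\phi''(1/2)\ne0$. There is $c_\phi>0$ such that, for $R\ge1$ and $n\ge R^2\log(eR)$, every estimator satisfies*
$$\sup_{\mathcal P_R}E|\hat\Phi-\Phi|\ge c_\phi\Big(\frac{R^2}{n\log(eR)}+\frac1{\sqrt n}\Big).$$

*Proof Sketch.* We place $\lfloor R^2\rfloor$ rare atoms on orthogonal directions and draw their masses from one of two priors with $O(\log(eR))$ matching moments. No atom is seen often enough to tell the priors apart. See Appendix B for the full proof.

The minimax error does not increase with $n$. So for $\epsilon$ below a small constant times $\log^{-2}(eR)$, Theorems 2 and 3 place the sample complexity between constant multiples of
$$\frac{R^2}{\epsilon\log(eR)}+\frac1{\epsilon^2}\qquad\text{and}\qquad\frac{R^2\log^3(eR)}\epsilon+\frac1{\epsilon^2}.$$
The next theorem supplies the other entries of the table. Part (a) is standard and is included to make the comparison self-contained.

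**Theorem 4.** *Let $R\ge1$ and $n\ge\max(R^2,C)$.*

*(a) The minimax excess risk over $\mathcal P_R$, among all learners, is $\Theta(R/\sqrt n)$ for the logarithmic and Brier losses. It is $\Theta((R^2/n)^{1/4})$ for the zero-one loss.*

*(b) The minimax error for estimating the Bayes error $E\min(\eta,1-\eta)$ over $\mathcal P_R$ lies between $c(R^2/n)^{1/4}/\log n$ and $C(R^2/n)^{1/4}$.*

The proof is in Appendix B.

## 9 Conclusions & Discussion

In a norm-bounded logistic model, the Bayes logarithmic and Brier risks can be estimated with polynomially fewer samples than learning requires in the worst case, with no assumption on the bounded covariates. For the zero-one loss, at most logarithmic factors can be saved without further assumptions.

Two limitations remain. Our bounds on the term $R^2/\epsilon$ differ by a factor $\log^4(eR)$. Also, under misspecification Theorem 2 targets the Bayes risk and pays the approximation error, so it does not address the best risk within the model when that error is large.

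## A Bounding the Error of the Pilot

*Proof of Lemma 3.* Inside the window, $D_i=B_i(r+g-2t)/2$. Therefore
$$\bar D=\tfrac12\nu(r+g-2t),\qquad \bar D^2\le E_xD_i^2=\tfrac14\nu(r+g-2t)^2.$$

*Case 1: $|z-p|\le W$ and $|g|\le4W$.* Since $|g-2t|\le|g|^3$, we have $\bar Dr\ge\nu(r^2-g^6)/4$ and $E_xD_i^2\le\nu(r^2+g^6)/2$.

*Case 2: $|z-p|\le W$ and $|g|>4W$.* Here $|r+g|\le2W$ and $|2t|\ge2\tanh(2W)\ge3W$. So $r$ and $r+g-2t$ both have the sign of $-g$, with
$$|r|\ge\tfrac12|g|,\qquad \tfrac23|t|\le|r+g-2t|\le\tfrac{10}3|t|.$$
It follows that $\bar Dr\ge J(p)/6$ and $E_xD_i^2\le3\nu t^2\le CJ(p)$.

*Case 3: $|z-p|>W$.* Let $s=\operatorname{sgn}(z-p)$ and $\kappa=\gamma-sa/2\in[\gamma/2,3\gamma/2]$. Then
$$D_i=\sigma(z)-Y_i+B_i(\kappa s+S_i-t),\qquad \bar D=\sigma(z)-\eta+\nu\kappa s.$$
We have $(\sigma(z)-\eta)^2\le J(z)$ and $\eta(1-\eta)\le\nu$. Hence $E_xD_i^2\le C(J(z)+\nu)$ and $\bar D^2\le C(J(z)+\gamma^2\nu)$. As $\gamma\le W$, the second inequality of the lemma follows.

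For the first inequality, write $(\sigma(z)-\eta)r=J(z)-(\sigma(z)-\eta)a$. If $|z-f|\ge2\gamma$, the subtracted term is at most $J(z)/2$. Otherwise it is at most $6\nu\gamma^2$, by (3). Thus
$$\bar Dr\ge\tfrac12J(z)-6\nu\gamma^2\,\mathbf 1\{|z-f|<2\gamma\}+\nu\kappa\,sr,\qquad sr=|z-p|-s(g+a).$$

Suppose $|g|\le W/2$. Then $|z-f|>W/2\ge2\gamma$, so the indicator vanishes. Also $sr\ge W/4$, so $sr=|r|\ge(|r|+W)/5$. This gives $\bar Dr\ge\Gamma/10$.

Suppose instead that $|g|>W/2$. Then $sr\ge|r|-2|g+a|\ge|r|-3|g|$. Since $\gamma\le W\le2|g|$, we obtain $\bar Dr\ge\Gamma/2-C\gamma\nu|g|$. Finally $|t|\ge cW$, so
$$\gamma\nu|g|=\theta W\nu|g|\le C\theta J(p)\le C\Lambda.\qquad∎$$

## B Lower Bounds

We use three standard facts.

* **Duality** [17, 5]. Suppose a continuous function on a compact interval has uniform distance at least $d$ from all polynomials of degree at most $L$. Then there are two probability measures on the interval, with equal first $L$ moments, under which its means differ by at least $2d$.
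* **Polynomial inequalities** [6, 5]. A polynomial of degree at most $L$ bounded by $H$ on an interval of length $\ell$ has derivative bounded by $2L^2H/\ell$ there (Markov). The uniform distance of $|u|$ on $[-1,1]$ from such polynomials is at least $c/L$ (Bernstein).
* **Two priors.** Suppose the means of a target under two priors are $d$ apart, and under each prior the target is within $d/4$ of its mean with probability at least $9/10$. If the two laws of the sample are within $1/10$ in total variation, the minimax expected error is at least $cd$. This follows by thresholding an estimator halfway between the means.

*Proof of Theorem 3.* Choose $q_0\in[0.3,0.7]$ with $\phi(q_0)\ne\phi(1/2)$. Let $X$ be either $0$ or a unit vector at which $\eta=q_0$. Giving the unit vector probability $1/2$ or $1/2+c/\sqrt n$ yields two members of $\mathcal P_1$. Their sample laws are within $1/10$ in total variation, and their values of $\Phi$ differ by a constant times $n^{-1/2}$. This proves the second term, and the whole theorem when $R$ is bounded by a constant depending on $\phi$.

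For larger $R$, let $k=\lfloor R^2\rfloor$, $L=\lceil\log(10k)\rceil$ and $\ell=33L^2$. No polynomial $P$ of degree at most $L$ is within $1/8$ of $1/s$ on $[1,\ell]$. Indeed, Markov's inequality would give $|P'|\le1/8$, whereas $P(1)-P(2)\ge1/4$. So there are priors $\pi_0,\pi_1$ on $[1,\ell]$ with equal first $L$ moments whose means of $1/s$ differ by at least $1/4$.

Draw $s_1,\dots,s_k$ independently from one of these priors. Take orthonormal vectors $e_1,e_1',\dots,e_k,e_k'$, a constant $\kappa\in(0,1/5]$ and $\mu=L/(10\ell n)$. Block $j$ consists of two points:

* $e_j$, with mass $\mu s_j$ and $\eta=1/2+\kappa/s_j$;
* $e_j'$, with mass $\mu(\ell-s_j)$ and $\eta=1/2$.

The blocks have total mass $kL/(10n)\le1$, and the rest is placed at $0$. The log-odds at each $e_j$ lie in $[0,1]$, so the distribution belongs to $\mathcal P_R$.

The assignment of examples to blocks has a law that does not depend on the $s_j$. Within block $j$, each outcome $(X,Y)$ has probability affine in $s_j$. If no block receives more than $L$ examples, the conditional laws of the sample under the two priors therefore coincide. Their total variation distance is at most
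$$k\,\frac{(L/10)^L}{L!}\le ke^{-L}\le\frac1{10}.$$

The target is $\Phi=\phi(1/2)+\mu\sum_j\psi(s_j)$, where, uniformly in $s\ge1$,
$$\psi(s)=s\big[\phi(\tfrac12+\kappa/s)-\phi(\tfrac12)\big]=\kappa\phi'(\tfrac12)+\frac{\kappa^2\phi''(1/2)}{2s}+O(\kappa^3).$$
Choose $\kappa$ small in terms of $|\phi''(1/2)|$. The two means of $\Phi$ then differ by at least $c_\phi\mu k$, while its standard deviations are $O(\mu\sqrt k)$. For large $k$, the two-prior bound gives an error of order $\mu k\asymp R^2/(n\log(eR))$. ∎

*Proof of Theorem 4.* The logistic loss is convex and 1-Lipschitz in $w$. Averaged stochastic gradient descent with step $R/\sqrt n$ therefore gives a predictor $\hat\eta$ with expected excess logarithmic loss at most $R/\sqrt n$. By Pinsker's inequality, $E(\hat\eta-\eta)^2\le R/\sqrt n$, which bounds the excess Brier loss. The excess zero-one loss is at most $2E|\hat\eta-\eta|$. Training on half of the sample and averaging $\min(\hat\eta,1-\hat\eta)$ over the other half estimates the Bayes error within $E|\hat\eta-\eta|+Cn^{-1/2}$. This proves all the upper bounds.

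For the lower bounds, let $k=\lceil R\sqrt n\rceil$ and $\kappa=R/(5\sqrt k)$. Then
$$\kappa\le\tfrac15,\qquad \kappa\asymp(R^2/n)^{1/4},\qquad \kappa^2n/k\le\tfrac1{25}.$$
Let $X$ be uniform on orthonormal vectors $e_1,\dots,e_k$, with $\eta(e_j)=1/2+\kappa u_j$ and $u_j\in[-1,1]$. The log-odds are at most $5\kappa$ in absolute value, so the distribution belongs to $\mathcal P_R$.

(a) Take the $u_j$ to be independent random signs. Flipping one of them changes the sample law by Kullback–Leibler divergence at most $10\kappa^2n/k\le2/5$, and so by less than $1/2$ in total variation. Any learner thus predicts on the wrong side of $1/2$ at $e_j$ with probability at least $1/4$, counting a tie as a fixed side. There its excess logarithmic and Brier losses are at least $\kappa^2$, and its excess zero-one loss is $2\kappa$.

(b) Let $L=\lceil\log_2(10k)\rceil$. Draw the $u_j$ independently from one of two priors with equal first $L$ moments whose means of $|u|$ differ by at least $c/L$. The Bayes error is $\frac12-\frac\kappa k\sum_j|u_j|$. Its two means differ by at least $c\kappa/L$. Its standard deviations are at most $\kappa/\sqrt k$, which is a small fraction of this gap when $n$ is large.

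Condition on the covariates, and let $n_j$ be the number equal to $e_j$. The signs of the labels at $e_j$ have density $E_u\prod_{i\le n_j}(1+2\kappa uS_i)$ relative to the uniform law. By Parseval's identity, the total variation distance $d_j$ between their two laws satisfies
$$d_j^2\le\sum_{l>L}\binom{n_j}l(4\kappa^2)^l.$$
Since $E\binom{n_j}l\le(n/k)^l$, we get $Ed_j^2\le\sum_{l>L}(4/25)^l\le4^{-L}$. The full sample laws are therefore within $\sum_jEd_j\le k2^{-L}\le1/10$ in total variation. The two-prior bound gives error at least $c\kappa/L$, and $L\le C\log n$. ∎
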